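# Optimal Reduction of Unbalanced to Balanced Transport: Min-plus Frank-Wolfe and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced optimal transport (UOT) can be computed by calling a balanced solver on reweighted marginals. Séjourné, Vialard and Peyré obtain such a reduction by running Frank-Wolfe on a translation invariant dual. Its error after $T$ calls is $O(1/T)$, a rate which linear oracle methods cannot improve on general convex sets. We show that transport is an exception, and we determine the optimal rate. Our first contribution is a deterministic reduction which combines dual potentials by pointwise minima instead of averages. For every cost matrix, its duality gap is $O(1/T^2)$ for Kullback-Leibler penalties and $O(1/T)$ for partial transport. For a general entropy, the gap is given by the modulus of smoothness of the conjugate at scale $1/T$. These bounds do not depend on the number of points, and the extra work per call is linear. Our second contribution is a lower bound, valid for randomized reductions, which matches each of these rates up to an absolute constant.

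## 1 Introduction

**Optimal transport and its solvers.** Write $m(a)$ for the sum of the entries of $a$. Given a cost $C\in\mathbb R^{N\times M}$ and nonnegative vectors with $m(a)=m(b)$, balanced optimal transport (OT) is the linear program
$$\min_{\pi\ge0,\ \pi_1=a,\ \pi_2=b}\langle\pi,C\rangle=\max_{f\oplus g\le C}\langle a,f\rangle+\langle b,g\rangle ,$$
where $\pi_1,\pi_2$ are the marginals of $\pi$. A *solver* for $C$ maps $(a,b)$ to an optimal plan and optimal potentials. Fast solvers exist for many structured costs, for instance on the line or on trees, and they never form the matrix $C$.

**Unbalanced optimal transport.** An entropy is a convex, lower semicontinuous function $\varphi:\mathbb R_+\to[0,\infty]$ with $\varphi(1)=0$, extended by $+\infty$ to negative arguments. We assume that $\varphi(t)/t\to\infty$, so that the conjugate $\varphi^*$ is finite and nondecreasing. For positive weights $\alpha,\beta$ and entropies $\varphi_1,\varphi_2$, set
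$$\mathcal J(\pi)\triangleq\langle\pi,C\rangle+\langle\alpha,\varphi_1(\pi_1/\alpha)\rangle+\langle\beta,\varphi_2(\pi_2/\beta)\rangle,$$
$$\mathcal F(f,g)\triangleq-\langle\alpha,\varphi_1^*(-f)\rangle-\langle\beta,\varphi_2^*(-g)\rangle .$$
Convex duality gives $\mathrm{UOT}\triangleq\min_{\pi\ge0}\mathcal J=\sup_{f\oplus g\le C}\mathcal F$, see [17]. The penalty $\rho\,\mathrm{KL}$ corresponds to $\varphi^*(s)=\rho(e^{s/\rho}-1)$. Our rates involve the modulus of smoothness
$$\sigma_\varphi(h)\triangleq\sup_{s\in\mathbb R}\ \varphi^*(s+h)+\varphi^*(s-h)-2\varphi^*(s).$$
It equals $h^2/\rho$ for the quadratic entropy $\frac\rho2(t-1)^2$. It equals $h$ for partial transport, where $\varphi(t)=\rho(1-t)$ on $[0,1]$ and $+\infty$ beyond. It vanishes for a hard marginal constraint.

**Reductions to balanced transport.** Suppose that the entries of $C$ lie in $[c,c+D]$ with $D>0$. A *reduction* is an algorithm which knows $\alpha,\beta,\varphi_1,\varphi_2,c,D$ and has access to $C$ only through a solver. It turns any balanced solver into an unbalanced one. We assume that $\lambda\mapsto\mathcal F(c+\lambda,-\lambda)$ has a known maximizer. This scalar problem does not involve $C$, and it has a closed form for KL.

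**Frank-Wolfe and its limitation.** Séjourné, Vialard and Peyré [19] apply Frank-Wolfe (FW) to $\mathcal H(f,g)\triangleq\sup_\lambda\mathcal F(f+\lambda,g-\lambda)$. The gradient of $\mathcal H$ is a pair of measures of equal mass, so the linear oracle is a balanced solver. This reduction has since been used for sliced UOT [5] and with large-scale balanced solvers [23].

For smooth duals FW guarantees an error $O(1/T)$, and smoothing gives $O(1/\sqrt T)$ for nonsmooth ones. On general convex sets these rates are optimal for linear oracle methods [14, 16]. Faster rates are known on strongly convex sets [11]. They are also known on polytopes, either asymptotically [3] or with constants depending on the dimension and on the facial geometry [15]. To our knowledge, no better dimension-free rate was known for UOT, and no lower bound either.

**Solving UOT with access to the cost.** Other methods read or modify $C$. They include Sinkhorn iterations [9], regularization paths [7], network simplex [1], convex-cost flow algorithms [8], and algorithms for partial transport on the line [2, 4]. Partial transport also becomes balanced once a dummy point is added [6]. This changes the cost, and in general destroys the structure that a fast solver needs.

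**Order methods.** Our tools have classical origins. Feasible potentials form a lattice [20], and optimal ones vary monotonically with the marginals [22]. A comparison principle for Wasserstein proximal steps appears in [13]. Taking minima of supersolutions is Perron's method, and moving prices in one direction is the principle of ascending auctions [10]. Fixing part of the mass before refining recalls the proximity arguments of [12, 21], and multiplicative growth is standard for positive linear programs [18]. We combine these ideas so that every coordinate is updated at each call while errors do not accumulate.

**Contributions.** Section 2 shows that the minimum of optimal potentials for different marginals still satisfies complementary slackness exactly, with a plan whose marginals we control. Section 3 builds a reduction on this fact (Theorems 1 and 2). Section 4 proves that it is optimal (Theorem 3) and that FW is not (Proposition 7).

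When $\varphi_1=\varphi_2=\varphi$ and $m(\alpha)=m(\beta)=m$, the best worst-case error after $T$ calls is
$$\Theta\big(m\,\sigma_\varphi(D/T)\big),$$
with absolute constants. The KL penalty has an infinite modulus and is treated separately, for costs in $[0,D]$. The resulting numbers of calls needed to reach a small accuracy $\delta$ are as follows.

| Penalty | Previous dependence on $\delta$ | Optimal number of calls |
|---|---|---|
| KL or quadratic | $O(1/\delta)$ | $\Theta\big(D\sqrt{m/(\rho\delta)}\big)$ |
| Partial transport | $O(1/\delta^2)$ | $\Theta(mD/\delta)$ |

## 2 Properties of minima of potentials

**Signed variables.** The letter $i$ denotes a source, $j$ a target, and $u$ either of them. We replace $C$ by $C-c$, so that $0\le C\le D$. We encode potentials by $x=(f-c,-g)$ and marginals by $\partial\pi\triangleq(\pi_1,-\pi_2)$. Define
$$\Phi_i(t)\triangleq\alpha_i\varphi_1(t/\alpha_i)+ct,\qquad \Phi_j(t)\triangleq\beta_j\varphi_2(-t/\beta_j),\qquad G_u(s,t)\triangleq st+\Phi_u(t).$$
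Then
$$\mathcal J(\pi)=\langle\pi,C\rangle+\sum_u\Phi_u((\partial\pi)_u),\qquad \mathcal F(x)=\sum_u\min_tG_u(x_u,t).$$

Let $B_u(s)$ be a minimizer of the convex function $G_u(s,\cdot)$. Explicitly, $B_i(s)=\alpha_i(\varphi_1^*)'(-s-c)$ and $B_j(s)=-\beta_j(\varphi_2^*)'(s)$, for any fixed choice of subgradients. Each $B_u$ is nonincreasing.

A vector is *admissible* if it is nonnegative on sources and nonpositive on targets. Thus $B(x)\triangleq(B_u(x_u))_u$ is admissible. Scalars stand for constant vectors, and $\wedge,\vee$ are the entrywise minimum and maximum.

The number $m(B(\lambda))$ is a supergradient of $\lambda\mapsto\mathcal F(\lambda)$. Subtracting $D$ from a maximizer therefore gives a scalar $\lambda_0$ with
$$m(B(\lambda_0))\ \ge\ 0\ \ge\ m(B(\lambda_0+3D)).\tag{1}$$
Propositions 1–5 use only (1), the convexity of the $\Phi_u$, and the existence and admissibility of $B$. We work in the set of feasible potentials
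$$\mathcal P\triangleq\{x:\ x_i-x_j\le C_{ij}\ \text{ for all } i,j,\quad \max x-\min x\le2D\}.$$
It is defined by difference constraints, so it is stable under $\wedge$, $\vee$ and translations.

**Calling the solver.** Fix a source $o$. To an admissible $p$ with $m(p)\le0$ we associate the balanced marginals $\bar p\triangleq p-m(p)\mathbf 1_o\ge p$. In words, the missing source mass is placed at $o$.

**Proposition 1.** *One call and $O(N+M)$ operations give a potential $\mathrm{Solve}(p)\in\mathcal P$ which is optimal for $\bar p$ and vanishes at $o$. Moreover, let $p'\le p$, and let $v',v\in\mathcal P$ vanish at $o$ and be optimal for $\bar p',\bar p$ respectively. Then $v\vee v'$ is optimal for $\bar p$.*

*Proof.* If $\bar p=0$, take the potential $0$. Otherwise let $(\pi,v)$ be the answer of the solver. Pick $(i_1,j_1)$ in the support of $\pi$ and translate $v$ so that $v_{i_1}=0$. Then $v_{j_1}\le0$, so feasibility gives $v_i\le D$ and $v_j\ge-D$ for all $i,j$. If $\pi_{ij}>0$, then $v_j\le v_i$, so both lie in $[-D,D]$.

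Clipping $v$ to $[-D,D]$ thus changes only coordinates of zero mass. It preserves feasibility because $C\ge0$. A last translation gives $v_o=0$.

For the second claim, $(v'-v)_+$ vanishes at $o$, so
$$\langle\bar p,\,v\vee v'-v\rangle=\langle p,(v'-v)_+\rangle\ge\langle p',(v'-v)_+\rangle=\langle\bar p',\,v'-v\wedge v'\rangle\ge0.\qquad\square$$

**Supported pairs.** A plan $\pi\ge0$ is *tight* for $y\in\mathcal P$ if $y_i-y_j=C_{ij}$ whenever $\pi_{ij}>0$. A pair $(y,\ell)$ is *supported* if some plan tight for $y$ satisfies $\partial\pi\ge\ell$. This property is preserved when $y$ is translated or $\ell$ is decreased. If $v\in\mathcal P$ is optimal for $\bar p$, then $(v,p)$ is supported.

For a supported pair and any $x\in\mathcal P$,
$$\langle\ell,(x-y)_+\rangle\le\langle\partial\pi,\,x\vee y\rangle-\langle\partial\pi,y\rangle\le\langle\pi,C\rangle-\langle\pi,C\rangle=0.\tag{2}$$

**Proposition 2 (gluing).** *Let $(y,\ell)$ and $(y',\ell')$ be supported, and let $S=\{u:y'_u<y_u\}$. Let $\ell''$ equal $\ell'$ on $S$ and $\ell$ elsewhere. Then $(y\wedge y',\ell'')$ is supported.*

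*Proof.* Let $\pi,\pi'$ be the two plans. If $i\in S$ and $\pi'_{ij}>0$, then $y'_j=y'_i-C_{ij}<y_i-C_{ij}\le y_j$, so $j\in S$. If $i\notin S$ and $\pi_{ij}>0$, then $y_j=y_i-C_{ij}\le y'_i-C_{ij}\le y'_j$, so $j\notin S$.

Build a plan from the rows of $\pi'$ indexed by $S$ and the remaining rows of $\pi$. It is tight for $y\wedge y'$, and its row sums are at least $\ell''$. Its columns in $S$ are dominated by those of $\pi'$, and its other columns by those of $\pi$. Hence its signed marginals are at least $\ell''$. $\square$

**Committing mass.** The dual objective of the problem with the additional constraint $\partial\pi\ge\ell$ is
$$\mathcal F^{\ell}(x)\triangleq\sum_u\min_{t\ge\ell_u}G_u(x_u,t).$$
A supported pair lets us impose this constraint at a controlled loss.

**Proposition 3.** *Let $(z,\ell)$ be supported, and let $x\in\mathcal P$.*

*(i) If $\ell=B(z)$, then $\mathcal F(x\wedge z)\ge\mathcal F^\ell(x)$.*

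*(ii) If $B(z)\le\ell$ and $\ell'\le\ell\le\ell'\vee B(z-\eta)$ for some $\eta\ge0$, then*
$$\mathcal F^{\ell'}(x\wedge z)\ge\mathcal F^{\ell}(x)-\eta\,m(\ell-\ell').$$

*Proof.* We prove (ii). Fix a coordinate and drop its index. Put $s=x\wedge z$ and $A=\min_{t\ge\ell}G(x,t)$.

For $t\ge\ell$ we have $G(s,t)\ge A-\ell\,(x-z)_+$. This is clear if $x\le z$. If $x>z$, then $B(z)\le\ell\le t$ and convexity give $G(z,t)\ge G(z,\ell)=G(x,\ell)-\ell\,(x-z)$.

For $\ell'\le t<\ell$ we have $t<\ell\le B(z-\eta)$, so $G(z-\eta,t)\ge G(z-\eta,\ell)$. Since $s\le z$, it follows that
$$G(s,t)\ge G(s,\ell)-\eta(\ell-t)\ge A-\ell\,(x-z)_+-\eta(\ell-\ell').$$
Minimize over $t\ge\ell'$, sum over the coordinates, and use (2). The same argument with $\eta=0$ and no lower bound on $t$ gives (i). $\square$

## 3 Min-plus Frank-Wolfe

**One sweep.** FW replaces its iterate $y$ by $(1-\gamma)y+\gamma v$, where $v$ is the answer of the solver. We use the min-plus combination $y\wedge(v+\theta)$ instead, and lower the translation $\theta$ by $h$ at each call. The queried masses $p$ follow the gradient $B(y)$ until they balance. An optional vector $w\ge0$ limits their growth. When $w=\infty$, the second term of the minimum in line 6 is omitted.

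> **Algorithm 1 – Sweep$(z,\ell,h,w)$**
>
> **Input:** a supported pair $(z,\ell)$, with $\ell$ admissible, $B(z)\le\ell$ and $m(\ell)\le0$.
>
> 1. Set $y\leftarrow z$, $\ p\leftarrow\ell$, $\ q\leftarrow\ell$, $\ v\leftarrow-\infty$, $\ \theta\leftarrow\max z+2D$.
> 2. **While** $m(p)<0$:
> 3. $\quad v\leftarrow v\vee\mathrm{Solve}(p)$
> 4. $\quad y'\leftarrow y\wedge(v+\theta)$
> 5. $\quad q_u\leftarrow p_u$ for all $u$ such that $y'_u<y_u$
> 6. $\quad p\leftarrow\big(\ell\vee B(y')\big)\wedge\big(\ell-w+(p-\ell+w)\,2^{(y-y')/h}\big)$
> 7. $\quad y\leftarrow y'$, $\ \theta\leftarrow\theta-h$
> 8. Return $(y,q,p)$.

We write $y^t,q^t,p^t$ for the values after $t$ iterations, and $v^t$ for the value of $v$ used to compute $y^{t+1}$.

**Proposition 4.** *The iterates of Algorithm 1 have the following properties.*

*(i) The sequence $p^t$ is nondecreasing, $\ \ell\le q^t\le p^t\le\ell\vee B(y^t)$, and $m(q^t)\le0$.*

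*(ii) The pair $(y^t,q^t)$ is supported.*

*(iii) One has $y^t-h\le y^{t+1}\le y^t$ and $y^{t+1}\le\max z+4D-th$.*

*(iv) For each $u$, either $(y^t_u,q^t_u,p^t_u)=(z_u,\ell_u,\ell_u)$, or $(y^t_u,q^t_u,p^t_u)=(y_u^{s+1},p_u^s,p_u^{s+1})$ for some $s<t$.*

*Proof.* Since $y^t$ is nonincreasing, by induction both terms in line 6 are at least $p^t$. Also $q^{t+1}\le p^t$ and $m(p^t)<0$. This gives (i), and shows that every $p^t$ is admissible.

By Proposition 1 and induction, $v^t$ is optimal for $\bar p^t$. Proposition 2, applied to $(y^t,q^t)$ and $(v^t+\theta,p^t)$, then gives (ii).

Write $\theta_t=\max z+2D-th$. Since $|v^t|\le2D$, we get $y^1=y^0$ and the last bound in (iii). For $t\ge1$, we have $v^t+\theta_t\ge v^{t-1}+\theta_{t-1}-h\ge y^t-h$, which completes (iii).

For (iv), take the last iteration at which $y_u$ decreased, if there is one. The other iterations change neither $q_u$ nor $p_u$. $\square$

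Property (iv) is the source of the acceleration. However many calls are made, the masses $q$ certified by a tight plan differ from the current masses $p$ by a single update in each coordinate.

**The full solver.** A first sweep commits most of the mass at no loss. Each later sweep reduces our bound on the remaining mass by a constant factor, so it can afford a coarser step. For $h\in(0,D]$ and $k\ge1$, set
$$K\triangleq1+\lceil\log_{4/3}(D/h)\rceil,\qquad h_k\triangleq(7/6)^kh,\qquad\eta_k\triangleq(2k+5)h_k,$$
and put $h_0=\eta_0=h$.

> **Algorithm 2 – MinPlusUOT$(h)$**
>
> 1. Set $y\leftarrow\mathrm{Solve}(B(\lambda_0+3D))$, translated so that $\min y=\lambda_0+3D$.
> 2. Set $(y,q,p)\leftarrow\mathrm{Sweep}(y,B(y),h,\infty)$, $\ z^{(0)}\leftarrow y+h$, $\ \ell^{(0)}\leftarrow B(z^{(0)})$.
> 3. Take $\omega$ with $\omega_u\ge B_u(s-h)-B_u(s)$ for all $u$ and all $s\le z^{(0)}_u$.
> 4. **For** $k=1,\dots,K$:
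> 5. $\quad(y,\ell^{(k)},p)\leftarrow\mathrm{Sweep}\big(z^{(k-1)},\ell^{(k-1)},h_k,\tfrac12(\tfrac34)^{k-1}\omega\big)$, $\ z^{(k)}\leftarrow y+\eta_k$
> 6. Take $d$ on the segment $[\ell^{(K)},p]$ with $m(d)=0$, and call the solver to get an optimal plan $\pi$ for $d$.
> 7. Return $\pi$ and $x=z^{(0)}\wedge\dots\wedge z^{(K)}$.

**Proposition 5.** *Algorithm 2 makes $O(D/h)$ calls, each followed by $O(N+M)$ elementary operations and evaluations of the $B_u$. Its output satisfies $x\in\mathcal P$ and*
$$\mathcal J(\pi)-\mathcal F(x)\le200\,h\,m(\omega).$$

The proof is in Appendix A.1. Our first main result follows.

**Theorem 1.** *Let $C$ have entries in $[c,c+D]$, let $h\in(0,D]$, and assume that $\sigma_{\varphi_1}(h)$ and $\sigma_{\varphi_2}(h)$ are finite. With $O(D/h)$ calls, Algorithm 2 returns a plan $\pi$ and potentials $f\oplus g\le C$ such that*
$$\mathcal J(\pi)-\mathcal F(f,g)\le400\,\big(m(\alpha)\,\sigma_{\varphi_1}(h)+m(\beta)\,\sigma_{\varphi_2}(h)\big).$$

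*Proof.* For any $s$, monotonicity of subgradients gives
$$\sigma_\varphi(h)\ge\int_0^h\big[(\varphi^*)'(s+r)-(\varphi^*)'(s-r)\big]dr\ge\tfrac h2\big[(\varphi^*)'(s+\tfrac h2)-(\varphi^*)'(s-\tfrac h2)\big].$$
We may thus take $\omega_i=2\alpha_i\sigma_{\varphi_1}(h)/h$ and $\omega_j=2\beta_j\sigma_{\varphi_2}(h)/h$ in Proposition 5. $\square$

**The KL setting.** For KL the functions $B_u$ grow exponentially. One additional sweep, on the transposed problem, caps the source masses and restores the bound. We allow $\rho_1$ or $\rho_2$ to be infinite, which means a hard constraint. Semi-relaxed problems, such as Wasserstein proximal steps of a relative entropy, are therefore included.

**Theorem 2.** *Let the penalties be $\rho_1\mathrm{KL}$ and $\rho_2\mathrm{KL}$, with $\rho\triangleq\min(\rho_1,\rho_2)<\infty$. Let $0\le C\le D$ and $\bar m\triangleq m(\alpha)+m(\beta)$. For $0<h\le\min(D,\rho)$, a deterministic reduction with $O(D/h)$ calls and $O(N+M)$ work per call returns $\pi$ and $f\oplus g\le C$ such that*
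$$\mathcal J(\pi)-\mathcal F(f,g)\le5600\,\bar m\,h^2/\rho .$$
*In particular, any gap $\delta\le\bar m\rho$ is reached with $O\big(1+D\sqrt{\bar m/(\rho\delta)}\big)$ calls.*

The proof is in Appendix A.2. The bound contains no factor exponential in $D/\rho$.

**Inexact solvers.** A solver has *accuracy* $\tau$ if it returns a plan with the prescribed marginals and a potential in $\mathcal P$, with duality gap at most $\tau$. Any feasible potential can be moved into $\mathcal P$ by two $C$-transforms without lowering its value.

**Proposition 6.** *In Algorithm 1, lower $\theta$ by $h/2$ instead of $h$, and replace $v+\theta$ by $v+\theta+\xi$, with $\xi$ drawn afresh and uniformly in $[0,h/2]$. With a solver of accuracy $\tau$, the gap bounds of Theorems 1 and 2 then hold in expectation, up to a factor $e$ and an additive term $O((D/h)^5\tau)$. The number of calls remains $O(D/h)$.*

The proof is in Appendix A.3.

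## 4 Lower bounds

**All reductions.** In this section $C$ is the original, unshifted cost. The next result puts no restriction on the marginals that are queried, nor on the computation between calls. The solver returns plans as well as potentials.

**Theorem 3.** *Let $\varphi_1=\varphi_2=\varphi$, let $T\ge1$ be an integer, and let $r\in\mathbb R$. Set*
$$h=\frac D{256\,T},\qquad\Delta=\varphi^*(-r+h)+\varphi^*(-r-h)-2\varphi^*(-r).$$
*Let $\alpha=\beta$ be uniform of mass $m$ on $128\,T$ points, and consider costs with entries in $[2r-2h,\,2r-2h+D]$.*

*(i) For every randomized reduction making at most $T$ calls, there are a cost and an exact solver such that, with probability at least $3/4$, the returned potentials are infeasible or satisfy $\mathrm{UOT}-\mathcal F(f,g)\ge m\Delta/8$.*

*(ii) No deterministic reduction making at most $T$ calls estimates the value $\mathrm{UOT}$ with error less than $m\Delta/4$ for all such costs and solvers.*

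The proof is in Appendix B.

**Optimality of the rates.** A second difference of step $kh$ is a sum of $k^2$ second differences of step $h$. Hence $\sigma_\varphi(kh)\le k^2\sigma_\varphi(h)$ for integers $k\ge1$. Choosing $r$ with $\Delta\ge\sigma_\varphi(h)/2$ gives the lower bound $\Omega(m\,\sigma_\varphi(D/T))$. Theorem 1 matches it as soon as $T$ exceeds an absolute constant.

For $\rho\,\mathrm{KL}$, take $r=h$. The costs then lie in $[0,D]$, and
$$\Delta=\rho(1-e^{-h/\rho})^2\ge\frac{\min(h,\rho)^2}{4\rho}.$$
An accuracy $\delta<m\rho/32$ therefore requires $\Omega\big(D\sqrt{m/(\rho\delta)}\big)$ calls. So Theorem 2 is sharp in each of $D$, $m$, $\rho$ and $\delta$.

**Frank-Wolfe does not attain this rate.** Consider any scheme which keeps its iterate in the convex hull of its starting point and of the past answers, and which calls the solver on $\nabla\mathcal H$ at this iterate. This covers all step size rules, as well as the pairwise and fully corrective variants. The following example is an analogue for transport of the simplex example of [14]. It uses the freedom of a solver to choose among optimal potentials.

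**Proposition 7.** *For every $T$ there are a $\rho\,\mathrm{KL}$ problem with $0\le C\le D$ and $m(\alpha)=m(\beta)=m$, a feasible starting point and an exact solver, such that every such scheme satisfies after $T$ calls*
$$\mathrm{UOT}-\mathcal H(f,g)\ge\frac{mD^2}{4\rho\,(T+1)}.$$

*Proof.* Let $\alpha=\beta$ be uniform on $\{0,1\}^{T+1}$, and let $C_{ij}=D\max_s(i_s-j_s)_+$. Then $\mathrm{UOT}=0$. The pairs $V^s=(Di_s,-Dj_s)$, for $0\le s\le T$, are feasible. Start at $V^0$.

Suppose that the iterate is a convex combination $\sum_{s<t}\gamma_sV^s$. The queried measures have equal mass, and they are proportional to $e^{-f/\rho}$ and $e^{-g/\rho}$. They are product measures, under which each coordinate equals $1$ with probability at most $1/2$ and at least $1/2$ respectively. They can thus be coupled with $i\le j$, at cost $0$. The coordinate $t$ is uniform under both, so $V^t$ has value $0$ and is optimal. The solver returns $V^t$.

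After $T$ calls, maximizing over the translation gives
$$\mathcal H(f,g)=2\rho m\Big(1-\prod_{s=0}^T\cosh\frac{D\gamma_s}{2\rho}\Big)\le-\frac{mD^2}{4\rho}\sum_{s=0}^T\gamma_s^2\le-\frac{mD^2}{4\rho(T+1)}.\qquad\square$$

## 5 Conclusion

We determined, up to absolute constants, how many balanced problems are needed to solve an unbalanced one with the same cost. Combining potentials by minima gains a full power of $T$ over Frank-Wolfe, and no reduction does better in the worst case. The constants have not been optimized, and we make no claim about practical running times. Feasible potentials do not have the same lattice structure with three or more marginals, so the corresponding question for barycenters remains open.

## A Appendix of Section 3 – Min-plus Frank-Wolfe

### A.1 Proof of Proposition 5

Write $\Omega=m(\omega)$ and $\mu_k=-m(\ell^{(k)})$. We show by induction on $k\ge0$ that sweep $k$ terminates and that
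$$(z^{(k)},\ell^{(k)})\text{ is supported},\qquad B(z^{(k)})\le\ell^{(k)},\qquad0\le\mu_k\le(3/4)^k\,\Omega.\tag{3}$$
Admissibility is preserved by Proposition 4(i), so (3) makes the input of the next sweep valid.

**The first sweep.** After line 1 we have $B(y)\le B(\lambda_0+3D)$. Hence $(y,B(y))$ is supported, and $m(B(y))\le0$ by (1). During this sweep $p^t=B(y^t)$.

At termination, Proposition 4(iii)–(iv) give $q\ge B(y+h)=\ell^{(0)}$. So $(z^{(0)},\ell^{(0)})$ is supported and $\mu_0\ge0$. The stopping rule reads
$$m(B(z^{(0)}-h))\ge0,\tag{4}$$
and therefore $\mu_0\le m\big(B(z^{(0)}-h)-B(z^{(0)})\big)\le\Omega$.

**The growth limit causes a bounded lag.** We claim that throughout sweep $k$,
$$p^t\ge B(y^t+\eta_k-h_k).\tag{5}$$
For $k=0$ this is an equality. Let $k\ge1$, fix a coordinate and drop its index. Put $\ell=\ell^{(k-1)}$, $w=\frac12(\frac34)^{k-1}\omega$ and $\bar B(s)=\ell\vee B(s)$.

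Since $\ell\ge B(z^{(0)})$, we have $\bar B(s)=\ell\vee B(s\wedge z^{(0)})$. The definition of $\omega$ then gives
$$\bar B(s-r)-\bar B(s)\le\omega\,(1+r/h)\qquad\text{for all } s\in\mathbb R,\ r\ge0.$$
Let $t'\le t$ be the last time at which $p^{t'}=\bar B(y^{t'})$. It exists because equality holds at time $0$. Put $r=y^{t'}-y^t$. Since $p^t\ge p^{t'}\ge B(y^t+r)$, it suffices to prove that $r\le(2k+4)h_k$.

This is clear if $t'=t$. Otherwise line 6 selected its second term at every iteration since $t'$, so $p^t-\ell+w=(p^{t'}-\ell+w)2^{r/h_k}$. Hence
$$w\,(2^{r/h_k}-1)\le p^t-p^{t'}<\bar B(y^t)-\bar B(y^{t'})\le\omega\,(1+r/h).$$
In particular $\omega>0$. With $n=r/h_k$ we obtain $2^n-1<\frac32(\frac{14}9)^k(1+n)$, and thus $2^n<2^{k+1}(1+n)$. As $1+n\le2^{1+n/2}$, we conclude that $n<2k+4$. This proves (5).

**Number of calls.** The input $z$ of sweep $k$ satisfies $\max z\le\lambda_0+5D+\sum_{s<k}\eta_s$. By Proposition 4(iii), for $t\ge1$,
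$$y^t+\eta_k-h_k\le\lambda_0+9D+\sum_{s\le k}\eta_s-th_k .$$
Once the right side is at most $\lambda_0$, (5) and (1) give $m(p^t)\ge0$, and the sweep stops. Since $\sum_{s\le k}\eta_s\le7(2k+5)h_k$, sweep $k$ makes at most $9D/h_k+14k+36$ calls. The total is $63D/h+O(K^2)=O(D/h)$.

**End of the induction.** Let $k\ge1$, and let $(y,q,p)$ be the output of sweep $k$, so that $q=\ell^{(k)}$ and $y=z^{(k)}-\eta_k$. Proposition 4(i)–(ii) show that $(z^{(k)},\ell^{(k)})$ is supported, that $\mu_k\ge0$, and that
$$\ell^{(k-1)}\le\ell^{(k)}\le p\le\ell^{(k-1)}\vee B(z^{(k)}-\eta_k).\tag{6}$$

Fix a coordinate in the second case of Proposition 4(iv). Then $q=p^s$, $p=p^{s+1}$ and $y^s\le y+h_k$. By (5) and line 6 of Algorithm 1,
$$q\ge B(y+\eta_k),\qquad p\le\ell-w+2(q-\ell+w)=2q-\ell+w.$$
Both inequalities also hold in the first case, where $q=p=\ell\ge B(y)$. The first one says that $B(z^{(k)})\le\ell^{(k)}$. Summing the second one over the coordinates and using $m(p)\ge0$ gives
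$$2\mu_k\le\mu_{k-1}+\tfrac12(\tfrac34)^{k-1}\Omega\le2(\tfrac34)^k\Omega .$$
This proves (3).

**Dual bound.** By (3) and (6), Proposition 3(ii) applies with $(z,\ell,\ell',\eta)=(z^{(k)},\ell^{(k)},\ell^{(k-1)},\eta_k)$. Starting from the potential $z^{(K)}$, apply it for $k=K,\dots,1$. Then apply Proposition 3(i) with $z^{(0)}$. The returned potential satisfies
$$\mathcal F(x)\ge\mathcal F^{\ell^{(K)}}(z^{(K)})-\sum_{k=1}^K\eta_k(\mu_{k-1}-\mu_k).\tag{7}$$

**Primal bound.** Write $z=z^{(K)}$ and $\ell=\ell^{(K)}$. The vector $d$ exists because $m(\ell)\le0\le m(p)$. It satisfies $d\ge\ell$ and $m(d-\ell)=\mu_K$.

If $d_u>\ell_u$, then $d_u\le B_u(z_u-\eta_K)$ by (6), so $G_u(z_u-\eta_K,d_u)\le G_u(z_u-\eta_K,\ell_u)$. Since $B(z)\le\ell$, we get
$$\sum_uG_u(z_u,d_u)\le\sum_uG_u(z_u,\ell_u)+\eta_K\mu_K=\mathcal F^\ell(z)+\eta_K\mu_K .$$
Let $v\in\mathcal P$ be optimal for $d$, translated so that $\min(v-z)=0$. Then $0\le v-z\le4D$, and (2) gives
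$$\langle\pi,C\rangle-\langle d,z\rangle=\langle\ell,v-z\rangle+\langle d-\ell,v-z\rangle\le4D\mu_K .$$
Adding the last two displays yields $\mathcal J(\pi)\le\mathcal F^\ell(z)+(\eta_K+4D)\mu_K$. Together with (7) and (3), this gives
$$\mathcal J(\pi)-\mathcal F(x)\le\sum_{k=1}^K\eta_k\mu_{k-1}+4D\mu_K\le h\Omega\Big(\frac43\sum_{k\ge1}(2k+5)\big(\tfrac78\big)^k+4\Big)=200\,h\Omega.\qquad\square$$

### A.2 Proof of Theorem 2

Here $c=0$, $B_i(s)=\alpha_ie^{-s/\rho_1}$ and $B_j(s)=-\beta_je^{s/\rho_2}$. The function $m(B(\lambda))$ has an explicit zero, so (1) holds.

**Capping the masses.** Exchanging sources and targets changes $x$ into $-x$ and $\partial\pi$ into $-\partial\pi$. Run lines 1–2 of Algorithm 2 on this transposed problem. By the analysis of the first sweep, we obtain $\underline z\in\mathcal P$ and a plan $\underline\pi$ tight for $\underline z$ with
$$\partial\underline\pi\le B(\underline z),\qquad m(B(\underline z))\ge0\ge m(B(\underline z+h)).\tag{8}$$
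Write $B(\underline z)=(a,-b)$ and $\underline z=(\underline f,-\underline g)$. Scale down the columns of $\underline\pi$ so that $\underline\pi_2=b$. We still have $\underline\pi_1\le a$.

We bound the mass as in [1, Proposition 2.1]. On the support of $\underline\pi$ we have $\underline f_i+\underline g_j=C_{ij}\ge0$. So each such pair satisfies $a_i\le\alpha_i$ or $b_j\le\beta_j$, and hence $m(b)\le\bar m$. The last inequality in (8) and $h\le\rho$ then give
$$m(a)\le e^2m(b)\le e^2\bar m.$$

**The capped problem.** Let $\tilde\Phi_u(t)$ equal $\Phi_u(t)$ for $t\le B_u(\underline z_u)$, and $+\infty$ otherwise. The associated minimizers are $\tilde B_u(s)=B_u(s\vee\underline z_u)$. By (8) and $\max\underline z+h\le\min\underline z+3D$, they satisfy (1) with $\lambda_0=\min\underline z$.

Clearly $\mathcal J\le\tilde{\mathcal J}$. Proposition 3(i), for the transposed problem, gives $\mathcal F(x\vee\underline z)\ge\tilde{\mathcal F}(x)$ for all $x\in\mathcal P$. We therefore run Algorithm 2 on the capped problem and return $(\pi,\,x\vee\underline z)$. The gap of this pair is at most $200\,h\,m(\omega)$.

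**Choice of $\omega$.** Shifting $s$ by $h$ changes $|\tilde B_u(s)|$ by a factor at most $e^{h/\rho}$. Moreover $\tilde B_i\le a_i$, and $|\tilde B_j|$ is nondecreasing. We may thus take
$$\omega_i=\frac h\rho\,a_i,\qquad\omega_j=\frac h\rho\,|\tilde B_j(z^{(0)}_j)|.$$
By (4),
$$\sum_j|\tilde B_j(z_j^{(0)})|\le e\sum_j|\tilde B_j(z_j^{(0)}-h)|\le e\,m(a).$$
Hence $m(\omega)\le(1+e)e^2\,m(b)\,h/\rho\le28\,\bar mh/\rho$, which proves the gap bound. The last claim follows with $h=\min\big(D,\sqrt{\rho\delta/(5600\,\bar m)}\big)$. $\square$

### A.3 Proof of Proposition 6

In a modified sweep of step $h_k$, each coordinate of $y$ still decreases by at most $h_k$ per iteration. The bound on the number of iterations is multiplied by a constant. Let $T=\Theta(D/h)$ bound the total number of calls. In Section A.1, optimality of the answers is used only through (2), and through the identity $\langle\pi,C\rangle=\langle d,v\rangle$, which now holds up to $\tau$.

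Say that $(y,\ell)$ is $(\kappa,\nu)$-supported if some plan $\pi\ge0$ satisfies
$$\sum_{ij}\pi_{ij}(C_{ij}-y_i+y_j)\le\kappa,\qquad m\big((\ell-\partial\pi)_+\big)\le\nu.$$
The proof of (2) then gives
$$\langle\ell,(x-y)_+\rangle\le\kappa+\nu\max(x-y)_+.\tag{9}$$
In the second claim of Proposition 1 the optimality errors add up. So each $(v^t,p^t)$ is $(T\tau,0)$-supported.

**Gluing.** Let $(y,\ell)$ be $(\kappa,\nu)$-supported by $\pi$, and let $(y',\ell')$ be $(\kappa',0)$-supported by $\pi'$. Put $S=\{y'+\xi<y\}$. Keep $\pi'$ on $S\times S$ and $\pi$ on $S^c\times S^c$. The total slack of this plan for $y\wedge(y'+\xi)$ is at most $\kappa+\kappa'$. Its columns are dominated as in Proposition 2, and its rows lose the mass $\pi'(S\times S^c)+\pi(S^c\times S)$.

The event $i\in S$, $j\notin S$ means that $(y-y')_j\le\xi<(y-y')_i$. This interval has length at most $C_{ij}-y'_i+y'_j$, because $y$ is feasible. The symmetric statement holds for $\pi$. So the expected loss is at most $2(\kappa+\kappa')/h$.

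It follows that all pairs produced by the algorithm are $(T^2\tau,\nu)$-supported, for a random $\nu$ with $\mathbb E\nu\le2T^3\tau/h$.

**The gap.** Inequality (9) is used $O(K)$ times. In (7) it is applied to $z^{(k)}$, with either $x=z^{(k)}$ or $x\le z^{(k+1)}\le z^{(k)}+\eta_{k+1}$, and we have $\eta_K=O(D)$. In the primal bound, $v-z\le4D$. The expected additional error is therefore $O(KT^3\tau D/h)=O(T^5\tau)$. This settles Theorem 1.

For Theorem 2, (9) is used once more, in the transposed problem. Each sweep lowers the potentials by $O(D)$, and they start above $\underline z$. Thus $\max(\underline z-x)_+=O(KD)$, and this use also costs $O(T^5\tau)$.

Finally, $\underline\pi$ can be trimmed so that its marginals are at most $(a,b)$ and its mass is at least $m(b)-\nu$. Pairs with slack above $2\rho$ carry mass at most $T^2\tau/\rho$. The other pairs have $\underline f_i\ge-\rho$ or $\underline g_j\ge-\rho$, so they carry mass at most $e\bar m$. Hence $m(b)\le e\bar m+\nu+T^2\tau/\rho$. Since $h\le\rho$, the bound $5600\,m(b)h^2/\rho$ has expectation at most $5600\,e\,\bar mh^2/\rho+O(T^3\tau)$. $\square$

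## B Appendix of Section 4 – Proof of Theorem 3

**The costs.** Let $n=64T$, so that there are $2n$ points and $D=4nh$. For $\zeta\in\{0,1\}^n$, call a threshold $s\in\{0,\dots,2n-1\}$ *open* if it is even, or if $s=2k-1$ with $\zeta_k=1$. Define
$$C^\zeta_{ij}=2r+2h(j-i)+D\cdot\mathbf 1\big[\,j\le s<i\text{ for some open }s\,\big].$$
The diagonal entries equal $2r$. If $\zeta_k=0$, then $C^\zeta_{2k,2k-1}=2r-2h$. All other entries lie in $[2r+2h,\,2r-2h+D]$.

**The solver.** Given $(a,b)$ with common mass $W$, let $E(s)=\sum_{i>s}(a_i-b_i)$. The solver scans the thresholds by decreasing value of $E$, with a fixed rule for ties. It stops at the first open one, $s^\star$. Since $0$ is open, $E^\star\triangleq E(s^\star)$ lies in $[0,W]$. It returns the feasible potentials
$$f_i=2r-2hi+D\,\mathbf 1[i>s^\star],\qquad g_j=2hj-D\,\mathbf 1[j>s^\star].$$
For the plan, it lays out $a$ and $b$ as consecutive half-open intervals of $[0,W)$, and sends position $t$ to $t+E^\star$ modulo $W$.

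Suppose that $t+E^\star<W$ and that the corresponding pair satisfies $j\le s<i$. Then $t\ge\sum_{l\le s}a_l$ and $t+E^\star<\sum_{l\le s}b_l$. Hence $E(s)>E^\star$, and $s$ is not open. So a mass at most $E^\star$ pays the indicator term of the cost. The cost of the plan is thus at most the value of the potentials, and both are optimal.

The answer depends on $\zeta$ only through the bits read during the scan, and the scan stops at the latest when it reads a $1$.

**The optimal value.** Let $\psi(s)=-\varphi^*(-s)$, which is concave and nondecreasing. Then $\mathcal F(f,g)=\frac m{2n}\sum_kA_k$, where
$$A_k=\psi(f_{2k-1})+\psi(g_{2k-1})+\psi(f_{2k})+\psi(g_{2k}).$$
Let $(f,g)$ be feasible. The diagonal constraints give $A_k\le4\psi(r)$. Suppose in addition that
$$f_{2k}+g_{2k-1}\le2r-2h.\tag{10}$$
Write the left side as $2r-2t$ with $t\ge h$. Then $f_{2k-1}+g_{2k}\le2r+2t$, so
$$A_k\le2\psi(r-t)+2\psi(r+t)\le2\psi(r-h)+2\psi(r+h)=4\psi(r)-2\Delta .$$
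Feasibility forces (10) when $\zeta_k=0$.

All these bounds are attained together by $f=r+\chi$ and $g=r-\chi$, where $(\chi_{2k-1},\chi_{2k})$ is $(0,0)$ if $\zeta_k=1$ and $(h,-h)$ if $\zeta_k=0$. This pair is feasible, by the description of the entries of $C^\zeta$. Therefore
$$\mathrm{UOT}=2m\,\psi(r)-\frac{m\Delta}n\,\#\{k:\zeta_k=0\}.\tag{11}$$

**Proof of (i).** From the output $(f,g)$, guess $\hat\zeta_k=0$ if (10) holds, and $\hat\zeta_k=1$ otherwise. If the output is feasible, every wrong guess has $\zeta_k=1$ and satisfies (10). Each wrong guess then contributes at least $m\Delta/n$ to $\mathrm{UOT}-\mathcal F(f,g)$, and no block contributes negatively.

Draw $\zeta$ uniformly. Each call reads at most $2$ new bits in expectation. By Markov's inequality, more than $n/2$ bits are read with probability at most $4T/n=1/16$.

Otherwise, condition on the randomness of the reduction and on the bits that were read. The guesses are then fixed, and the $U\ge n/2$ unread bits are independent and uniform. By Chebyshev's inequality, fewer than $U/4$ of them are guessed wrongly with probability at most $4/U\le1/8$.

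So with probability at least $3/4$ there are at least $n/8$ wrong guesses. In that case the output is infeasible or has error at least $m\Delta/8$. By averaging, the same holds for some fixed $\zeta$.

**Proof of (ii).** Run the reduction with $\zeta=(1,\dots,1)$. At most $T$ bits are read. Setting all the other bits to $0$ changes no answer of the solver. By (11), it lowers the value by at least $\frac{63}{64}m\Delta$. The estimate therefore errs by at least $m\Delta/4$ on one of the two costs. $\square$
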